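# The Price of Linear Scaling: How Much Randomness Mini-batch SGD Needs under Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Bassily and Belkin showed that, when a model fits its training data exactly, constant-step SGD with mini-batches of size $m$ saves a factor of about $\min\{m,m^*\}$ in iterations, where $m^*$ is the critical batch size. Their guarantee spends $m\log n$ random bits per iteration on a data set of size $n$. Sequential passes, a single shuffle and seeded generators spend far fewer.

We determine how far the guarantee can be derandomized. With $\rho\log n$ random bits per iteration and $n$ large, the worst-case speedup of every sampling scheme is at most a constant times

$$\min\{m,\ m^*,\ (mm^*)^{\rho/2}\}.$$

This holds even for schemes that adapt to past gradients. For quadratic losses we construct a scheme that attains the bound whenever the third term exceeds an absolute constant. In particular:

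- Without a continuing supply of random bits, no batch size gives more than a constant speedup on ill-conditioned problems.
- At the critical batch size, asymptotically one random index per mini-batch is necessary and sufficient for linear scaling. This holds for general convex losses as well.

## 1 Introduction

Consider minimizing $\mathcal L(w)=\frac1n\sum_{i=1}^n\ell_i(w)$ when all the losses vanish at a common point. Suppose each $\ell_i$ is convex and $\beta$-smooth, and $\mathcal L$ is $\lambda$-smooth and $\alpha$-strongly convex. Theorem 1 of [MBB17] shows that SGD with batch size $m$ reduces the error by a constant factor in $O(\frac{\beta}{m\alpha}+\frac\lambda\alpha)$ iterations. The speedup over batch size one therefore grows linearly up to $m^*\approx\beta/\lambda$ and then saturates.

All of this gain comes from taking steps much longer than $1/\beta$. Such a step is unstable on an unfavorable batch. It is safe on average because each batch is drawn independently of the current iterate. Implementations often give up this independence, and [MBB17] itself mentions sequentially chosen batches. We ask how much of it the theorem needs.

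We measure a sampling scheme by the randomness it consumes, written as $\rho\log n$ bits per iteration. Thus $\rho$ counts random indices per batch, and independent sampling has $\rho=m$. We find a critical rate

$$\rho^*=\frac{2\log\min\{m,m^*\}}{\log(mm^*)}\le1$$

that separates two behaviors on quadratic losses:

1. (randomness-limited) For $\rho<\rho^*$, the best speedup is of order $(mm^*)^{\rho/2}$, provided this exceeds a constant. At smaller rates it is at most a constant.
2. (batch-limited) For $\rho\ge\rho^*$, the speedup of [MBB17] is attainable up to a constant. Neither more randomness nor adaptivity improves on it.

The critical rate equals one exactly when $m=m^*$. So the critical batch size is also the batch size at which SGD needs the most randomness.

Earlier analyses of critical batch sizes, with or without momentum, draw the batches independently over time [JKK+16, WS21, GD26]. So does the analysis of general batch distributions in [GLQ+19]. Lower bounds for permutation-based orders [SS21, YRS22, CLY23, KCY25] scale with a gradient-noise parameter and do not address the gap between $\beta$ and $\lambda$ under interpolation. Liu [Liu26] shows that random reshuffling matches independent sampling for steps up to $1/(6\beta)$, which is below the range where linear scaling takes place.

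The closest lower bound in spirit is the separation between deterministic and randomized finite-sum algorithms of Woodworth and Srebro [WS16]. It compares no randomness with unlimited randomness. It is also known that estimating a single average from $m$ samples takes about $\log(n/m)$ random bits [CEG95]. That does not give a cost per iteration, since random bits can often be recycled across calls [IZ89, HK18]. We know of no earlier trade-off between randomness and mini-batch speedup.

Our hard instance combines two classical ideas. One is the quadratic chain, along which a gradient method advances one coordinate per step [Nes04]. The other is the halving argument from online prediction [Lit88]. We replace the chain by a tree on which the SGD iterate itself learns to predict the sampler. Correct predictions amplify the error, and the sampler can force a wrong prediction only by spending random bits.

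Section 2 fixes the model. Section 3 proves the lower bound and applies it to common samplers. Section 4 gives the matching sampler for quadratic losses and a simpler one for convex losses. Section 5 states what the results leave open.

## 2 Preliminaries

Logarithms are in base 2, and $[n]=\{1,\dots,n\}$. We work in the setting of Theorem 1 of [MBB17].

**Assumption 1 (Interpolation).** The losses $\ell_i:\mathbb R^d\to[0,\infty)$ are convex and $\beta$-smooth, and they all vanish at a point $w^*$. Their average $\mathcal L$ is $\lambda$-smooth and $\alpha$-strongly convex, where $0<\alpha\le\lambda\le\beta$.

A problem is *quadratic* if $\ell_i(w)=\frac12\langle w-w^*,A_i(w-w^*)\rangle$ for positive semidefinite matrices $A_i$ of any rank. A batch is a multiset of $m$ indices, and SGD is the iteration

$$w_{t+1}=w_t-\frac\eta m\sum_{i\in B_t}\nabla\ell_i(w_t).\tag{1}$$

We write

$$\delta_t=w_t-w^*,\qquad \kappa=\frac\beta\alpha,\qquad m^*=\frac\beta\lambda,\qquad M=mm^*,\qquad s=\eta\beta.$$

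The critical batch size in [MBB17] is $\beta/\lambda+1$; dropping the $1$ affects only constants. We use three further notions.

- A *sampler* chooses $B_t$ as a measurable function of a random seed and of the values and gradients of all $n$ losses at $w_0,\dots,w_{t-1}$. It may know $d$, $w_0$ and the problem parameters. It is *oblivious* if it ignores these values and gradients, and the step size.
- The *information* in the first $t$ batches is $h_t=\log(1/p_t)$, where $p_t$ is the probability of the sequence $B_0,\dots,B_{t-1}$ that actually occurred. The mean of $h_t$ is the Shannon entropy of these batches. If they are computed from $b$ fair bits, then $h_t\le b$ on every run.
- SGD *succeeds at time $t$* if $\|\delta_t\|\le\frac14\|\delta_0\|$. Single-sample SGD needs $\Theta(\kappa)$ iterations for this in the worst case, so we call $\kappa/t$ the *speedup*.

## 3 Interpolation and Limited Randomness: A Lower Bound

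The following theorem bounds the speedup of each individual run by the information in its batches.

**Theorem 1.** Let $\alpha\le\lambda/2$ and $n>M$. For every sampler and every step size $\eta>0$, there are a finite-dimensional quadratic problem satisfying Assumption 1 and a starting point with the following property. Almost surely, every time $t$ at which SGD succeeds satisfies

$$\frac\kappa t\le28\min\{m,\ m^*,\ M^{\rho_t/2}\},\qquad\text{where}\quad\rho_t=\frac{h_t}{t\log(n/M)}.\tag{2}$$

For an oblivious sampler, one problem works for all step sizes.

*Proof.* Put $T=\lceil\kappa\rceil$. Inequality (2) is trivial for $t>T$, so we consider $t\le T$.

**The losses.** Let $V$ be the set of words of length at most $T$ over the alphabet $[n]\cup\{\ast\}$. We view $V$ as a tree in which the children of $v$ are $v\ast$ and $vi$ for $i\in[n]$. To each word $v$ with $|v|<T$ we will attach a set of *predicted* indices

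$$G_v\subseteq[n],\qquad |G_v|\le n/m^*.\tag{3}$$

For $x\in\mathbb R^V$, define the residuals

$$r_{i,v}(x)=\begin{cases}x_v-x_{v\ast},& i\in G_v,\\[2pt] x_v/\sqrt{m^*}-x_{vi},& i\notin G_v.\end{cases}$$

The parameter is $w=(x,y_1,y_2,y_3)\in\mathbb R^V\times\mathbb R^3$, and the losses are

$$\ell_i(w)=\frac\alpha2\|x\|^2+\frac\beta{24}\sum_{|v|<T}r_{i,v}(x)^2+\frac\alpha2y_1^2+\frac\lambda2y_2^2+\frac\beta2\,\mathbf 1[i\le n/m^*]\,y_3^2 .$$

They all vanish at $w^*=0$. We start with $y_1=y_2=y_3=1$ and with $x$ equal to the unit vector at the empty word. Thus $\|\delta_0\|=2$.

To check Assumption 1, apply $(a-b)^2\le2a^2+2b^2$ to each residual. For fixed $i$, each word occurs at most once as a parent and at most once as a child. Hence $\sum_v r_{i,v}^2\le4\|x\|^2$, and the Hessian of $\ell_i$ in $x$ has norm at most $\alpha+\beta/3\le\beta$.

Now average over $i$. As a parent, $x_v^2$ has average weight at most $|G_v|/n+1/m^*\le2/m^*$. As a child, it has average weight at most $1/m^*$, by (3) or because $1/n\le1/m^*$. Therefore

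$$\frac1n\sum_{i,v}r_{i,v}(x)^2\le\frac6{m^*}\|x\|^2 .$$

The Hessian of $\mathcal L$ in $x$ thus has eigenvalues in $[\alpha,\alpha+\lambda/2]\subseteq[\alpha,\lambda]$. The curvatures of $\mathcal L$ in $y_1,y_2,y_3$ are $\alpha$, $\lambda$ and $\beta\lfloor n/m^*\rfloor/n\in[\lambda/2,\lambda]$. Those of each $\ell_i$ are at most $\beta$. So Assumption 1 holds for any sets satisfying (3).

**The predictions.** Write $x^{(t)}$ for the $x$-part of $w_t$. Each residual couples a word to one of its children, so by induction $x^{(t)}$ is supported on words of length at most $t$. Every residual with $|v|>t$ then vanishes at $x^{(t)}$, whatever $G_v$ is.

It follows that the sets $G_v$ with $|v|<t$, together with the seed, determine all values and gradients at $w_0,\dots,w_{t-1}$. They therefore determine the joint law of $B_0,\dots,B_t$. This allows us to define the sets one level at a time.

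For a word $v=v_0\cdots v_{t-1}$, let $C_v$ be the event that $v_\tau\in B_\tau$ for every $\tau$ with $v_\tau\ne\ast$. Having defined the sets at levels below $t$, put

$$G_v=\Big\{i\in[n]:\ \Pr(C_{vi})>\frac Mn\Pr(C_v)\Big\}\qquad\text{for }|v|=t.\tag{4}$$

A batch contains at most $m$ distinct indices, so $\sum_i\Pr(C_{vi})\le m\Pr(C_v)$. This gives (3). (If $\Pr(C_v)=0$, the set is empty.) For an oblivious sampler, the sets do not depend on $\eta$.

**Growth at the deepest level.** Fix a word $v$ of length $t<T$. Let $N_i$ be the multiplicity of $i$ in $B_t$, and let $p=\frac1m\sum_{i\in G_v}N_i$ be the fraction of the batch predicted at $v$. Since $x^{(t)}$ vanishes on words longer than $t$, iteration (1) gives

$$x^{(t+1)}_{v\ast}=\frac s{12}\,p\,x^{(t)}_v,\qquad x^{(t+1)}_{vi}=\frac s{12}\,\frac{N_i\,\mathbf 1[i\notin G_v]}{m\sqrt{m^*}}\,x^{(t)}_v.\tag{5}$$

Let $R(v)$ be the number of letters of $v$ other than $\ast$, and define

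$$\Phi_t=\sum_{|v|=t}M^{R(v)}\big(x_v^{(t)}\big)^2 .$$

By (5), the total contribution of the children of $v$ to $\Phi_{t+1}$ equals the contribution of $v$ to $\Phi_t$ multiplied by

$$\frac{s^2}{144}\Big(p^2+\frac1m\sum_{i\notin G_v}N_i^2\Big)\ \ge\ \frac{s^2}{144}\,(p^2+1-p)\ \ge\ \frac{s^2}{192}.$$

Since $\Phi_0=1$, we obtain $\Phi_t\ge(s/14)^{2t}$ on every run.

**Counting wrong predictions.** Suppose $|v|=t$ and $x_v^{(t)}\ne0$. By (5), every letter $v_\tau\ne\ast$ belongs to $B_\tau$ and was not predicted at $v_0\cdots v_{\tau-1}$.

The first fact says that the observed batch sequence lies in $C_v$, so $\Pr(C_v)\ge2^{-h_t}$. The second fact, with (4), gives $\Pr(C_v)\le(M/n)^{R(v)}$. Hence $R(v)\le h_t/\log(n/M)=\rho_tt$. It follows that $\Phi_t\le M^{\rho_tt}\|x^{(t)}\|^2$, and so

$$\|x^{(t)}\|\ \ge\ \Big(\frac{s}{14\,M^{\rho_t/2}}\Big)^{t}.\tag{6}$$

**Conclusion.** Suppose SGD succeeds at time $t$, so that $\|\delta_t\|\le\frac12$. Then (6) forces $s<14M^{\rho_t/2}$.

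Each step multiplies $y_2$ by $1-s/m^*$, which forces $s<2m^*$. Each step multiplies $y_3$ by $1-sN/m$ for some integer $N\ge0$. If $s\ge2m$, all these factors have modulus at least one, so $s<2m$.

Finally, $\eta\alpha<2\alpha/\lambda\le1$, and the coordinate $y_1$ gives

$$\tfrac12\ge(1-\eta\alpha)^t\ge1-ts/\kappa .$$

Thus $\kappa/t\le2s$, and the three bounds on $s$ yield (2). ∎

**Divergence.** The construction also works with $T=\infty$, on the Hilbert space $\ell_2(V)$. By (6), the iterates then diverge exponentially on every run with $s>14M^{\rho/2}$, where $\rho=\limsup_t\rho_t$.

**Momentum.** Suppose we add to (1) any linear combination of earlier batch gradients. The added term is supported on words of length at most $t$, so (5) and (6) are unchanged. The same limit on the step size therefore applies to heavy-ball SGD.

### 3.1 Common samplers in the interpolation regime

Suppose that $h_t\le b$ for all $t$ and that $n>M^2$. Then $M^{\rho_t/2}\le2^{b/(2t)}$. By (2), any successful time satisfies $t\ge\kappa/(28m^*)$. Applying (2) once more, we get

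$$\kappa\ge14\,m^*b\quad\Longrightarrow\quad t\ge\kappa/56 .$$

So a sampler with a bounded supply of randomness has no linear scaling regime on sufficiently ill-conditioned problems. On the same problems, independent sampling succeeds in $O(\kappa/\min\{m,m^*\})$ iterations.

The table lists some consequences of (2). Here $m$, $m^*$ and $\Delta$ are fixed, $n$ is taken large, and then $\kappa$ is taken large.

| Sampler | Bound on $h_t$ | Worst-case speedup |
|---|---|---|
| Independent indices [MBB17] | $tm\log n$ | $\Theta(\min\{m,m^*\})$ |
| Cyclic order, or deterministic reordering from past gradients | $0$ | $O(1)$ |
| Any generator with a $b$-bit seed | $b$ | $O(1)$ |
| One uniform shuffle, reused in every epoch | $\log n!$ | $O(1)$ |
| $m$ independent simple random walks with uniform starts, on a graph of degree at most $\Delta$ | $m\log n+tm\log\Delta$ | $O(1)$ |

## 4 How Random is Random Enough: Matching Samplers

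Theorem 1 leaves two questions:

- Is $(mm^*)^{\rho/2}$ the true speedup at rate $\rho$?
- How much randomness recovers the guarantee of [MBB17] for all convex losses?

Both of our samplers are oblivious and use one fixed family of batches.

**Padding.** Let $q=2^{\lceil\log n\rceil}$, so that $n\le q<2n$. Extend the list of losses to length $q$ by repeating the first $q-n$ of them, and let $\widetilde{\mathcal L}$ be the new average. By interpolation, its minimizer is still $w^*$. Both $\widetilde{\mathcal L}-\frac nq\mathcal L$ and $\frac{2n}q\mathcal L-\widetilde{\mathcal L}$ are convex. Hence $\widetilde{\mathcal L}$ is $\frac\alpha2$-strongly convex and $2\lambda$-smooth.

The next claim produces a whole batch from one random index. It is the expander sampler of Goldreich and Wigderson [GW97], applied to vectors. Its proof is in the appendix.

**Claim 1.** For $m\ge3$ there are multisets $B(u)$ of $m$ indices from $[q]$, one for each $u$ in the field $\mathbb F_q$, with the following property. Given vectors $g_1,\dots,g_q$ with mean $\bar g$, let $g_{B(u)}=\frac1m\sum_{i\in B(u)}g_i$. For uniform $u$,

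$$\mathbb E\,g_{B(u)}=\bar g,\qquad \mathbb E\|g_{B(u)}-\bar g\|^2\le\frac4m\cdot\frac1q\sum_{i=1}^q\|g_i\|^2 .$$

### 4.1 Upper bound for quadratic losses

Assume $n\ge M$ and fix $s$ with $1\le s\le\min\{m,m^*\}/12$. Put

$$W=\lfloor\log M\rfloor,\qquad k=\lceil2\log s\rceil+16,$$

and fix distinct points $c_1,\dots,c_W\in\mathbb F_q$.

The sampler works in blocks of $W$ iterations. For each block it draws a new uniformly random polynomial $f$ of degree at most $k$ over $\mathbb F_q$. It sets $u_\tau=f(c_\tau)$ and uses the batches $B(u_1),\dots,B(u_W)$. By polynomial interpolation, any $k+1$ or fewer of the $u_\tau$ are independent and uniform [Jof74].

**Theorem 2.** This sampler uses at most $(2\log s+18)\lceil\log n\rceil$ random bits per block of $\lfloor\log M\rfloor$ iterations. With $\eta=s/\beta$, on every quadratic problem satisfying Assumption 1 and at every multiple $t$ of $W$,

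$$\mathbb E\|\delta_t\|^2\le\Big(1-\frac s{2\kappa}\Big)^t\|\delta_0\|^2 .$$

*Proof.* The polynomial has $k+1\le2\log s+18$ coefficients, which gives the bit count.

Let $H$ be the Hessian of $\widetilde{\mathcal L}$ and let $H_u$ be the average Hessian over $B(u)$. Define

$$Q=I-\eta H,\qquad Z_u=\eta(H-H_u),\qquad D(x)=\eta\langle x,Hx\rangle,\qquad\theta=1-\frac s{2\kappa}.$$

A block multiplies the error by $\Pi=(Q+Z_{u_W})\cdots(Q+Z_{u_1})$. Different blocks are independent, so it suffices to prove $\mathbb E\|\Pi x\|^2\le\theta^W\|x\|^2$ for every fixed $x$.

**One step.** We have $\eta H\preceq\frac{2s}{m^*}I\preceq\frac16I$. Hence $0\preceq Q\preceq I$, $D(Qx)\le D(x)$ and $\theta\ge\frac12$.

Both $H$ and $H_u$ lie between $0$ and $\beta I$, so $\|Z_u\|\le s$. Apply Claim 1 to $g_i=A_ix$ and use $\|A_ix\|^2\le\beta\langle x,A_ix\rangle$. For uniform $u$, this gives $\mathbb EZ_u=0$ and

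$$\mathbb E\|Z_ux\|^2\le\frac{4s}mD(x)\le\min\Big\{\frac13D(x),\ \sigma^2\|x\|^2\Big\},\qquad\text{where }\sigma^2=\frac{8s^2}M.\tag{7}$$

Also $\|Qx\|^2\le\|x\|^2-\frac{11}6D(x)$ and $D(x)\ge\frac s{2\kappa}\|x\|^2$. Therefore

$$\mathbb E\|(Q+Z_u)x\|^2\le\|x\|^2-\tfrac32D(x)\le\theta\|x\|^2-\tfrac12D(x).$$

Let $\mathbb E_{\rm ind}$ denote expectation when $u_1,\dots,u_W$ are fully independent. Iterating the last bound, and keeping the negative term from the first step only, we get

$$\mathbb E_{\rm ind}\|\Pi x\|^2\le\theta^W\|x\|^2-2^{-W}D(x).\tag{8}$$

If $k+1\ge W$, the $u_\tau$ are fully independent and we are done. Assume from now on that $k+2\le W$.

**Comparison with independent sampling.** Expand $\Pi=\sum_{J\subseteq[W]}\Pi_J$, where $\Pi_J$ has the factor $Z_{u_\tau}$ at each position $\tau\in J$ and $Q$ elsewhere.

If $|J\cup J'|\le k+1$, then $\langle\Pi_Jx,\Pi_{J'}x\rangle$ has the same mean under $\mathbb E$ and $\mathbb E_{\rm ind}$. Under $\mathbb E_{\rm ind}$, the mean is nonnegative for every pair, since it vanishes unless $J=J'$. Consequently

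$$\mathbb E\|\Pi x\|^2\le\mathbb E_{\rm ind}\|\Pi x\|^2+\sum_{|J\cup J'|\ge k+2}\big|\mathbb E\langle\Pi_Jx,\Pi_{J'}x\rangle\big|.\tag{9}$$

The sum has at most $4^W$ terms. In view of (8), it remains to bound each of them by $8^{-W}D(x)$.

**Products with many noise factors.** Let $Y$ be a product of powers of $Q$ and of $j+1$ factors $Z_{u_\tau}$ with distinct $\tau$, where $0\le j<W$. We claim that

$$\big(\mathbb E\|Yx\|^2\big)^{1/2}\le\phi(j)\sqrt{D(x)},\qquad\phi(j)=\sigma^{\min\{j,k\}}\,s^{\max\{j-k,0\}}.\tag{10}$$

Indeed, the first $\min\{j,k\}+1$ noise factors applied to $x$ are independent. By (7), the mean square after the first of them is at most $D(x)$, and each of the others multiplies it by at most $\sigma^2$. Every remaining noise factor has norm at most $s$, and $\|Q\|\le1$. This proves (10).

Our parameters satisfy $M^{k/2}\ge2^{Wk/2}\ge(256s)^W$ and $8^{k/2}\le4^W$. Since $s\ge1$,

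$$\sigma^k\le\sigma^ks^{W-k}=s^W(8/M)^{k/2}\le64^{-W}.$$

In particular $\sigma<1$, and for $0\le j<W$,

$$\phi(j)\le1\ \text{ always},\qquad\phi(j)\le8^{-W}\ \text{ if }j\ge k/2.\tag{11}$$

**The remaining terms.** Take a pair from the sum in (9), with $|J|\ge|J'|$.

If $J'$ is nonempty, then $|J|-1\ge k/2$. Cauchy–Schwarz with (10) and (11) gives the bound $8^{-W}D(x)$.

If $J'$ is empty, let $\tau=\max J$ and write $\Pi_J=Q^{W-\tau}Z_{u_\tau}Y$. Here $Y$ contains at least $k+1$ noise factors. Since $Q$ and $Z_u$ are symmetric,

$$\langle\Pi_Jx,Q^Wx\rangle=\langle Yx,\ Z_{u_\tau}Q^{2W-\tau}x\rangle .$$

Both vectors on the right are covered by (10). Cauchy–Schwarz and (11) again give $8^{-W}D(x)$. ∎

### 4.2 Optimal speedup for a given randomness budget

We now combine the two bounds. Let $t(m,\rho)$ be the least $t$ for which some step size and some sampler do both of the following on every quadratic problem, from every starting point:

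- read at most $\rho\,t\log n$ fair bits during the first $t$ iterations;
- make SGD succeed at time $t$ with probability at least $\frac12$.

We consider the regime emphasized in [MBB17], where $n$ is large compared with $m^*$ and the smallest curvature is at most $\beta/n$.

**Theorem 3 (Speedup as a function of batch size and randomness).** Suppose that $\min\{m,m^*\}\ge12$, $\log n\ge\log^2M$ and $\alpha\le\beta/n$. Let

$$S=\min\{m,\ m^*,\ (mm^*)^{\rho/2}\}.$$

Then $t(m,\rho)\ge\kappa/(56S)$ for every $\rho\ge0$, and $t(m,\rho)\le2^{13}\kappa/S$ for every $\rho\ge26/\log M$.

*Proof.* Write $\mu=\log M\ge7$ and $\nu=\log n\ge\mu^2$. The hypotheses imply $n>M$ and $\alpha\le\lambda/2$.

For the lower bound, apply Theorem 1. If $\rho\ge1$, then $S=\min\{m,m^*\}$ and (2) suffices. If $\rho<1$, then

$$\rho_t\le\frac{\rho\nu}{\nu-\mu}\le\rho+\frac1{\mu-1}.$$

Hence $M^{\rho_t/2}\le2M^{\rho/2}$, and (2) gives the claim.

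For the upper bound, apply Theorem 2 with $s=\max\{1,2^{-10}S\}$. The sampler uses at most $(2\log s+18)(\nu+1)/(\mu-1)$ bits per iteration. Since $(\mu-1)\nu/(\nu+1)\ge\mu-2$, this is at most $\rho\nu$ provided that

$$2\log s+18\le\rho(\mu-2).$$

If $s=1$, this holds because $\rho(\mu-2)\ge26\cdot\frac57>18$. Otherwise we use $2\log S\le\min\{\rho,1\}\,\mu$ to get

$$2\log s+18\le\min\{\rho,1\}\,\mu-2\le\rho(\mu-2).$$

Let $t$ be the first multiple of $W$ that is at least $7\kappa/s$. Then $\mathbb E\|\delta_t\|^2\le e^{-7/2}\|\delta_0\|^2\le\frac1{32}\|\delta_0\|^2$. By Markov's inequality, SGD succeeds with probability at least $\frac12$. Finally, $\kappa/s\ge n/\sqrt M\ge W$, so $t\le8\kappa/s\le2^{13}\kappa/S$. ∎

**Cost of a given speedup.** Theorem 3 can be read in the other direction. For $1\le S\le c\min\{m,m^*\}$, with $c$ a small absolute constant, a speedup of $S$ costs

$$\frac{2\log S\pm O(1)}{\log(mm^*)}\,\log n\quad\text{random bits per iteration.}$$

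At $m=m^*$ the speedup is of order $m^\rho$ for $26/\log M\le\rho\le1$. For example, half a random index per batch buys the square root of the linear speedup, and no sampler does better.

### 4.3 General convex losses

The expansion in Theorem 2 uses linearity of the gradients. For general convex losses we use a simpler sampler. It draws a uniform $u\in\mathbb F_q$, takes $j$ consecutive steps on the batch $B(u)$, and then draws again. This costs $\lceil\log n\rceil/j$ bits per iteration.

**Theorem 4.** Let $j\ge1$ be an integer, and suppose that $s\ge2$ and $s^{2j-1}\le\min\{m,m^*\}/6$. With $\eta=s/\beta$, on every problem satisfying Assumption 1 and at every multiple $t$ of $j$,

$$\mathbb E\|\delta_t\|^2\le\Big(1-\frac s{2\kappa}\Big)^{t/j}\|\delta_0\|^2 .$$

*Proof.* It suffices to treat the first $j$ steps from a fixed $w_0$. We use co-coercivity [Nes04, Theorem 2.1.5]: every convex $\beta$-smooth function $F$ satisfies

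$$\|\nabla F(w)-\nabla F(w')\|^2\le\beta\langle\nabla F(w)-\nabla F(w'),w-w'\rangle .$$

Let $a=\langle\nabla\widetilde{\mathcal L}(w_0),\delta_0\rangle$, so that $a\ge\frac\alpha2\|\delta_0\|^2$. Let $g_\tau$ be the batch gradient at $w_\tau$. Claim 1, together with co-coercivity of each $\ell_i$ and of $\widetilde{\mathcal L}$, gives

$$\mathbb E\langle g_0,\delta_0\rangle=a,\qquad\mathbb E\|g_0\|^2\le\Big(2\lambda+\frac{4\beta}m\Big)a\le\frac{6\beta a}{\min\{m,m^*\}}.$$

Co-coercivity of the batch loss at $w_\tau$ and $w_{\tau+1}$ can be rewritten as

$$\big\|g_{\tau+1}-(1-\tfrac s2)g_\tau\big\|\le\tfrac s2\|g_\tau\|.$$

Hence $\|g_{\tau+1}\|\le(s-1)\|g_\tau\|$. By the binomial theorem, $\sum_{\tau<j}(s-1)^{2\tau}\le s^{2j-2}$.

Now expand $\|\delta_{\tau+1}\|^2$ for each $\tau<j$. For $\tau\ge1$ we drop the term $-2\eta\langle g_\tau,\delta_\tau\rangle$, which is nonpositive by convexity and interpolation. This yields

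$$\mathbb E\|\delta_j\|^2\le\|\delta_0\|^2-2\eta a+\frac{6s^{2j-1}}{\min\{m,m^*\}}\,\eta a\le\|\delta_0\|^2-\eta a\le\Big(1-\frac s{2\kappa}\Big)\|\delta_0\|^2.\qquad∎$$

**One index per batch.** With $j=1$, Theorem 4 recovers the rate of [MBB17, Theorem 1] up to a constant, using $\lceil\log n\rceil$ bits per iteration in place of $m\log n$. Conversely, take $m=m^*$ in the setting of Theorem 3. Any sampler that keeps a fixed fraction of the linear speedup then needs $(1-O(1/\log m))\log n$ bits per iteration. So at the critical batch size the leading constant is sharp for the whole convex class.

## 5 Scope of the Results

**Dimension and rank.** The losses in Theorem 1 have Hessians of high rank, and the dimension is exponential in $\kappa$. For a sampler with a $b$-bit seed, we may delete all words with $R(v)>b/\log(n/M)$, along with the residuals that involve them, because such words never contribute to $\Phi_t$. The dimension is then polynomial in $n$ and $\kappa$ when $b=O(\log n)$ and $n>M^2$.

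A quadratic example that works against all samplers does need a large dimension. Suppose $K$ batches are drawn independently once and then reused. By the matrix Chernoff bound [Tro12], with high probability all their Hessians have norm $O(\lambda+\beta\log(Kd)/m)$, and steps up to the reciprocal of this bound are non-expansive. In particular, we do not claim the lower bound for scalar least squares, whose effective dimension is at most $n$.

**Open cases.** For non-quadratic losses below the critical rate, our bounds do not match. At $m=m^*$ and $\rho=1/j$, they place the exponent of the best speedup between $1/(2j-1)$ and $1/j$. Theorem 1 gives only a necessary condition on a sampler, so it does not certify one that uses many bits, such as fully random reshuffling. Finally, as in [MBB17], the step size is constant throughout.

## A Proof of Claim 1

Marcus, Spielman and Srivastava [MSS18] prove the following. For every $q$ and every $m\ge3$, there is a sum $N$ of $m$ permutation matrices of size $q\times q$ such that

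$$\|Nz\|\le2\sqrt{m-1}\,\|z\|\qquad\text{whenever }\sum_iz_i=0 .$$

Index the rows of $N$ by $\mathbb F_q$, and let $B(u)$ contain $i$ with multiplicity $N_{ui}$. Every row sums to $m$, so each batch has size $m$. Every column sums to $m$, so $\mathbb E\,g_{B(u)}=\bar g$.

Moreover, $g_{B(u)}-\bar g=\frac1m\sum_iN_{ui}(g_i-\bar g)$. Applying the bound on $N$ to each coordinate of the vectors $g_i-\bar g$ gives

$$\sum_u\|g_{B(u)}-\bar g\|^2\le\frac{4(m-1)}{m^2}\sum_i\|g_i-\bar g\|^2\le\frac4m\sum_i\|g_i\|^2 .$$

Dividing by $q$ proves the claim. ∎
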